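\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{From Isolating Substrings to a Local Limit Theorem for the Embeddings of Almost All Subsequences of Length up to $n^{c}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a uniformly random string of $n$ bits passes through a deletion channel and $x$ is received, the posterior probability of an input is proportional to its weight, the number of embeddings of $x$ in it. We determine asymptotically how many supersequences have a prescribed weight near the mean. There is a small absolute constant $c>0$ such that, for all but a vanishing fraction of the strings $x$ of length $m$ and for every $n$ with $m\le n^{c}$, the weights obey a Gaussian local limit theorem. The formula applies to each individual integer, although the standard deviation can exceed $\exp(n^{c})$. Under the same assumptions we obtain a joint version with the Hamming weight of the supersequence, and equidistribution of the weights to all moduli up to nearly the standard deviation. The proof shows that a typical $x$ can be cut into substrings of logarithmic length that are isolated by commutators. Combined with an entropy estimate, this gives modifications of a random supersequence that change its weight on every scale, down to a change of exactly one.
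\end{abstract}

\section{Introduction}

Suppose that two parties share a uniformly random key $y$ of $n$ bits, and that they publish $m$ of these bits in order while keeping their positions secret. Such a step has been considered for error estimation in quantum key distribution, and the information that it leaks is studied in \cite{ARR,source}. An observer is then in the position of the receiver of a deletion channel. Once the subsequence $x$ has been seen, the probability of a candidate $y$ is proportional to its \emph{weight} $\omega_x(y)$, the number of embeddings of $x$ in $y$. The Shannon, R\'enyi and min-entropies of the posterior are therefore all functions of one histogram,
\[
B_{n,x}(k)=\bigl|\{y\in\{0,1\}^n:\ \omega_x(y)=k\}\bigr| .
\]
Atashpendar et al.\ \cite{source} analyse this histogram for $k=1$ and for one and two deletions, and they close by asking for a more general description of it.

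Exact formulas are available when $k$ or $n-m$ is small, and for special strings. When many bits are deleted, however, a typical weight is very large, and the available description is a central limit theorem \cite{FSV,JS}. This counts the supersequences whose weight lies in an interval comparable to the standard deviation $\sigma$. For $m$ a power of $n$, such an interval contains a number of integers that is exponential in a power of $n$. A central limit theorem does not say whether any given one of them is a weight at all.

In this work we estimate the individual numbers $B_{n,x}(k)$, for almost all $x$ of length up to a small power of $n$.

\subsection{Results and Contributions}

Let $\mu=\binom nm2^{-m}$ and $\sigma^2$ be the mean and the variance of $\omega_x(Y)$ for a uniform $Y\in\{0,1\}^n$, and let $\varphi$ be the standard normal density. We define a class of \emph{regular} strings by a condition on $x$ alone, and we show that it contains all but a fraction $O(2^{-\sqrt{\log_2m}})$ of the strings of length $m$ (Theorem~\ref{thm:regular}). Our main result (Theorem~\ref{thm:llt}) is that for every $\varepsilon>0$ there is $c>0$ such that
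\begin{equation}\label{eq:main}
B_{n,x}(k)=\frac{2^n}{\sigma}\left(\varphi\Bigl(\frac{k-\mu}{\sigma}\Bigr)+O\bigl(n^{-1/2+\varepsilon}\bigr)\right)
\end{equation}
uniformly over all regular $x$ of length $m\le n^c$ and all integers $k$. Taking $\varepsilon=1/4$ gives an asymptotic formula for every $k$ with $|k-\mu|\le\frac12\sigma\sqrt{\ln n}$. In particular, for large $n$ each of these integers is the weight of some supersequence.

Under the same assumptions, we refine \eqref{eq:main} to the Hamming clusters of \cite{source} (Theorem~\ref{thm:cluster}), with a formula that is informative for Hamming weights near $n/2$. We also show that the weights are equidistributed modulo every $q\le\sigma n^{-\varepsilon}$ (Corollary~\ref{cor:mod}). Some strings must be excluded: \eqref{eq:main} is false for constant strings with $m\ge2$, and for alternating strings whose length is not a power of two (Remark~\ref{rem:exceptions}). The exponent $c$ given by our proof is very small, and we make no attempt to optimize it.

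The weight $\omega_x(y)$ is the corner entry of a product of $n$ unipotent matrices of size $m+1$. To show that neighbouring weights are equally frequent, we need a modification of $y$ that changes this entry by exactly one, together with modifications that change it on every larger scale. Nested commutators can do this, but the obvious ones have length about $2^m$, which confines them to $m=O(\log n)$. Our main combinatorial step shows that, for almost every $x$, commutators of length polynomial in $m$ suffice, and that their error terms are also only polynomially large.

\subsection{Structure}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:framework} sets up the notation. In Section~\ref{sec:isolating} we prove that almost every string is regular. In Section~\ref{sec:switches} we build the modifications just described, and in Section~\ref{sec:counting} we use them to count supersequences. Section~\ref{sec:conclusion} lists some open problems. Three standard computations are given in the appendices.

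\section{Related Work}\label{sec:related}

The role of embedding counts in the study of deletion channels is surveyed by Mitzenmacher \cite{Mitz}. Extremal values of the posterior entropy are studied for one and two deletions in \cite{source,SSBY,MZ}, and for fixed $m$ and large $n$ in \cite{AMRR}. Ma and Zhang \cite{MZ} also find the histogram of an alternating string. For general $x$, Menon and Singh \cite{MS} compute $B_{n,x}(k)$ for $k\le4$, Tian \cite{Tian} continues the exact enumeration, and Bruda \cite{Bruda} shows that $B_{n,x}(k)$ is eventually polynomial in $n$ when $x$ and $k$ are fixed. These values of $k$ lie in the far lower tail.

For the bulk of the distribution, Flajolet, Szpankowski and Vall\'ee \cite{FSV} prove a central limit theorem for fixed $x$. Janson and Szpankowski \cite{JS} extend it to all $x$ with $m=o(n^{1/3})$ and to typical $x$ with $m=o(n^{2/5})$. This is the closest earlier result for long strings, and we use their projection onto the linear part to handle small frequencies. Limit shapes for fixed patterns are studied by Kenyon \cite{Kenyon}. For $x=\texttt{01}$, the histogram of a Hamming cluster consists of the coefficients of a Gaussian binomial, and its local limit theorem is due to Tak\'acs \cite{Takacs}. We know of no earlier local limit theorem for embedding counts in which $m$ grows with $n$.

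Local limit theorems on a fixed nilpotent group have been proved by Alexopoulos \cite{Alex}, Diaconis and Hough \cite{DH}, Hough \cite{Hough}, and B\'enard and Breuillard \cite{BB}. The last three works create commutators by rearranging the steps of the walk, an idea to which ours is related. Their argument applies the Cauchy--Schwarz inequality once per nilpotency step, so in our setting it would bound the $2^{m-1}$-th power of the Fourier transform.

Several of our tools are borrowed. The use of entropy increments to prove approximate invariance of a random walk goes back to Kaimanovich and Vershik \cite{KV}, and appears in quantitative form in \cite{EK,BDKY}. The extraction of fair coin flips from a distribution is the Bernoulli part decomposition \cite{DM}. Expanding the nonlinear part of a characteristic function in a Taylor series is a device used for subgraph counts \cite{Berk,SS}. Our estimate for commutators of matrices near the identity is of the kind used in the Solovay--Kitaev theorem \cite{DN}.

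\section{Framework}\label{sec:framework}

\paragraph{Notation} Throughout, $x\in\{0,1\}^m$ and $Y$ is uniform in $\{0,1\}^n$. We write $x(a,b]$ for the substring $x_{a+1}\cdots x_b$, and $h(y)$ for the Hamming weight of $y$. We put $e(t)=\exp(2\pi it)$.

\paragraph{Masks, Weights and Clusters} A mask is a set of indexes $\pi_1<\dots<\pi_m$ in $\{1,\dots,n\}$, and $\omega_x(y)$ is the number of masks with $y_{\pi_j}=x_j$ for all $j$. The empty string has one embedding in every string. We write $B_{n,x}(w,k)$ for the number of $y\in\{0,1\}^n$ with $h(y)=w$ and $\omega_x(y)=k$. For $k\ge1$, this counts the supersequences of weight $k$ in the cluster denoted by $\Upsilon^{w-h(x)}_{n,x}$ in \cite{source}.

\paragraph{Embedding Matrices} All matrices are upper triangular, with rows and columns indexed by $0,\dots,m$, and $E_{a,b}$ denotes a matrix unit. For $v\in\{0,1\}$ let
\[
N_v=\sum_{i:\,x_i=v}E_{i-1,i},\qquad g_v=I+N_v,\qquad M(y)=g_{y_1}g_{y_2}\cdots g_{y_{|y|}} .
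\]
This is a Parikh matrix in the sense of \cite{Serb}. Expanding the product gives $M(y)_{a,b}=\omega_{x(a,b]}(y)$, and in particular $M(y)_{0,m}=\omega_x(y)$.

Let $G$ be the group generated by $g_0$ and $g_1$. The entries just above the diagonal add up under multiplication, and in $M(y)$ they count the \texttt{0}'s or the \texttt{1}'s of $y$. So if $x$ is not constant, length and Hamming weight extend to homomorphisms $|\cdot|,h:G\to\Z$. A matrix has \emph{level at least $j$} if its $(a,b)$ entry vanishes whenever $b-a<j$.

\paragraph{Brackets} The noncommuting variables $X_0,X_1$ are brackets of degree one. If $\Lambda$ and $\Lambda'$ are brackets, then so is $[\Lambda,\Lambda']=\Lambda\Lambda'-\Lambda'\Lambda$. The \emph{depth} of a bracket is the height of its binary tree. We write $\Lambda(N)$ for the result of substituting $N_v$ for $X_v$.

If $\Lambda$ has degree $j$, then $\Lambda(N)_{a,a+j}$ is the coefficient of the string $x(a,a+j]$ in $\Lambda$. This is an integer of absolute value at most $2^{j-1}$, and all other entries of $\Lambda(N)$ are zero. We will often use the rule
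\begin{equation}\label{eq:extend}
[E_{a,b},N_v]=\one\{x_{b+1}=v\}\,E_{a,b+1}-\one\{x_a=v\}\,E_{a-1,b},
\end{equation}
in which a term with an index out of range is omitted. We also need the following known result.

\begin{theorem}[Duchamp and Thibon \cite{DT}]\label{thm:DT}
A string of length at least two has a nonzero coefficient in some bracket if and only if it is neither constant nor a palindrome of even length.
\end{theorem}

\paragraph{Isolated Intervals and Regular Strings} An interval $(a,b]$ is \emph{isolated} if some bracket $\Lambda$ of degree $b-a$ satisfies $\Lambda(N)=\pm E_{a,b}$.

\begin{example}
For $x=\texttt{0011}$ we have $N_0=E_{0,1}+E_{1,2}$ and $N_1=E_{2,3}+E_{3,4}$. Hence $[N_0,N_1]=E_{1,3}$, and $(1,3]$ is isolated.
\end{example}

\begin{definition}\label{def:regular}
Let $\ell=\lceil D\log_2m\rceil$, where $D\ge2$ is the absolute constant provided by Theorem~\ref{thm:regular}. A string $x$ of length $m\ge2$ is \emph{regular} if $\ell\le m/4$ and
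\begin{enumerate}
\item its first run has length at most $\sqrt{\log_2m}$;
\item there are cuts $0=c_0<c_1<\dots<c_p\le m$, with $m-c_p\le\ell$, such that each $(c_{i-1},c_i]$ is isolated and has length between $2$ and $\ell$.
\end{enumerate}
\end{definition}

\section{Isolating Substrings of a Random String}\label{sec:isolating}

By \eqref{eq:extend}, taking the bracket with a letter can extend an interval in either direction. A bracket designed for one substring of $x$ may therefore pick up other substrings, read from the inside outwards. We first show that such readings are unlikely.

\subsection{Interleavings}

\begin{lemma}\label{lem:shuffle}
Let $U,V,V'$ be independent uniform strings of length $t$. The probability that $U$ is an interleaving of a prefix of $V$ and a prefix of $V'$ is at most $(7/8)^{\lfloor t/2\rfloor}$.
\end{lemma}
\begin{IEEEproof}
Describe an interleaving by a pattern in $\{V,V'\}^t$, and group the steps into pairs $(2i-1,2i)$. If a pair has the pattern $(V,V')$ and $U_{2i-1}=U_{2i}$, we may replace it by $(V',V)$. So it suffices to consider interleavings in which $U_{2i-1}\ne U_{2i}$ at every pair with the pattern $(V,V')$. A pattern with $r$ such pairs gives an interleaving of this kind with probability $2^{-r}2^{-t}$. Summing over the patterns, each pair contributes a factor $(3+\frac12)/4=7/8$, and an unpaired last step contributes a factor $1$.
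\end{IEEEproof}

\subsection{Clean Markers}

Let $x$ be uniform, and extend it in both directions by independent uniform bits. Put $d=\lceil40\log_2m\rceil$, and fix an integer $K\ge1$ so large that
\begin{equation}\label{eq:K}
(K+1)2^{-K}\sum_{s\ge0}e^{(s+1)/100}(7/8)^{\lfloor s/4\rfloor}\le\frac1{1000}.
\end{equation}
The series converges because $\frac14\ln\frac87>\frac1{100}$. We call an integer $a$ a \emph{marker} if
\[
x(a-K-2,a]=\texttt{11}\,\texttt{0}^K\quad\text{and}\quad x(a,a+K+2]=\texttt{0}^K\,\texttt{11}.
\]
This has probability $\kappa=2^{-2K-4}$.

For $s\ge0$, put $a'=a+K+1$ and $t=\min(\lfloor s/2\rfloor,d)$. Let $W(a,s)$ be the event that
\begin{itemize}
\item $a$ is a marker;
\item $x(a'+s,\,a'+s+K+1]$ contains exactly one \texttt{1};
\item $x(a',a'+t]$ is an interleaving of a prefix of $x_{a'+s}\,x_{a'+s-1}\cdots$ and a prefix of $x_{a'+s+K+2}\,x_{a'+s+K+3}\cdots$.
\end{itemize}
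If we drop the requirement $x_{a'+1}=1$ from the first condition, the three conditions involve disjoint sets of bits. The three strings of length $t$ in the last condition are also disjoint, since $2t\le s$. Lemma~\ref{lem:shuffle} therefore gives
\begin{equation}\label{eq:W}
\Pr[W(a,s)]\le\kappa\,(K+1)2^{-K}(7/8)^{\lfloor t/2\rfloor}.
\end{equation}
A marker $a$ is \emph{clean} if, for every $s\in[0,m]$, neither $W(a,s)$ nor its mirror image about the cut $a$ occurs.

\begin{lemma}\label{lem:clean}
There is an absolute constant $D_0$ such that, with probability $1-O(1/m)$, every subinterval of $[0,m]$ of length at least $D_0\log_2m$ contains a clean marker.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:W}, the events $W(a,s)$ with $0\le a\le m$ and $2d\le s\le m$, together with their mirror images, have total probability $O(m^2(7/8)^{d/2})=O(1/m)$. It remains to deal with $s<2d$.

Call the multiples of $3K+4$ \emph{candidates}, and consider $J$ consecutive candidates. They are markers independently. By the Chernoff bound, at least $\kappa J/2$ of them are markers, except with probability $e^{-\kappa J/8}$.

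Call a candidate $a$ \emph{bad} if $W(a,s)$ occurs for some $s<2d$. This event depends only on the bits in $(a-K-2,\,a+2K+2+2s]$. Select the first bad candidate $a_1$ and a corresponding $s_1$, discard $a_1$ and the next $s_1$ candidates, and repeat. The selected events $W(a_i,s_i)$ depend on disjoint sets of bits, and the number of bad candidates is at most $\sum_i(s_i+1)$. Take a union bound over all possible selections for which this sum is at least $\kappa J/5$. By \eqref{eq:K} and \eqref{eq:W}, the probability that at least $\kappa J/5$ candidates are bad is at most
\[
e^{-\kappa J/500}\Bigl(1+\sum_{s<2d}e^{(s+1)/100}\Pr[W(0,s)]\Bigr)^{J}
\le e^{-\kappa J/500}\Bigl(1+\frac{\kappa}{1000}\Bigr)^J\le e^{-\kappa J/1000}.
\]
The same bound holds for the mirror images. Since $\frac15+\frac15<\frac12$, one of the $J$ candidates is a marker that is bad on neither side, except with probability $3e^{-\kappa J/1000}$. Now take $J=\lceil2000\kappa^{-1}\ln m\rceil$, and a union bound over the first candidate.
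\end{IEEEproof}

\subsection{From Clean Markers to Isolated Intervals}

\begin{lemma}\label{lem:isolate}
If $0\le a<b\le m$ are clean markers with $b-a\ge2(K+1+d)$, then $(a,b]$ is isolated.
\end{lemma}
\begin{IEEEproof}
Let $u=\lfloor(a+b)/2\rfloor$ and $a'=a+K+1$. Define
\[
\Theta=[\underbrace{X_0,[X_0,\dots,[X_0}_{K},X_1]\dots]]=\sum_{i=0}^K(-1)^i\binom KiX_0^{K-i}X_1X_0^i
\]
and
\[
\Lambda=[\dots[[\Theta,X_{x_{a'+1}}],X_{x_{a'+2}}],\dots,X_{x_u}] .
\]
By \eqref{eq:extend}, each term of $\Lambda(N)$ arises as follows. We start from an interval $(i,i+K+1]$ on which $x$ has exactly one \texttt{1}. We then extend it one position at a time, to the left or to the right, so that the new positions spell $x(a',u]$. The resulting matrix unit lies in a row with index at most $i$.

Consider the terms with $i>a$. If $i\le a+K$, the starting interval contains both $a'$ and $a'+1$, and hence two \texttt{1}'s, which is impossible. If $i=a'+s$ with $s\ge0$, then, as $u-a'\ge d$, the first $\min(\lfloor s/2\rfloor,d)$ extensions show that $W(a,s)$ occurs. This is excluded because $a$ is clean. So there are no terms with $i>a$.

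For $i=a$, the only term that stays in row $a$ is the one that always extends to the right, and its coefficient is $1$. Since $\Lambda$ has degree $u-a$, we conclude that $\Lambda(N)$ is $E_{a,u}$ plus a combination of the $E_{a-i,u-i}$ with $i\ge1$.

The mirror image of this construction at $b$ gives a bracket $\Lambda'$ such that $\Lambda'(N)$ is $E_{u,b}$ plus a combination of the $E_{u+i,b+i}$ with $i\ge1$. Then $\Lambda(N)\Lambda'(N)=E_{a,b}$ and $\Lambda'(N)\Lambda(N)=0$. Hence $[\Lambda,\Lambda'](N)=E_{a,b}$.
\end{IEEEproof}

\begin{theorem}\label{thm:regular}
There is an absolute constant $D$ for which a uniformly random $x\in\{0,1\}^m$ is regular with probability $1-O(2^{-\sqrt{\log_2m}})$.
\end{theorem}
\begin{IEEEproof}
We may assume that $m$ is large. The condition on the first run fails with probability $O(2^{-\sqrt{\log_2m}})$. On the event of Lemma~\ref{lem:clean}, choose clean markers $b_1<b_2<\cdots$ in $[0,m]$ whose consecutive gaps are at least $2(K+1+d)$ and at most $O(\log m)$. We can arrange that the first is within $O(\log m)$ of $0$ and the last is within $O(\log m)$ of $m$. By Lemma~\ref{lem:isolate}, each $(b_i,b_{i+1}]$ is isolated.

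It remains to reach the left end of $x$. By \eqref{eq:extend}, the matrix
\[
P=[N_{x_1},[N_{x_2},\dots,[N_{x_{b_1}},E_{b_1,b_2}]\dots]]
\]
is $E_{0,b_2}$ plus a combination of the $E_{i,b_2+i}$ with $1\le i\le b_1$. Therefore $[P,E_{b_2,b_3}]=E_{0,b_3}$, so $(0,b_3]$ is isolated. The cuts $0,b_3,b_4,\dots$ satisfy Definition~\ref{def:regular} when $D$ is a large enough constant.
\end{IEEEproof}

\section{From Brackets to Switches}\label{sec:switches}

From now on we fix $\varepsilon>0$ and put $\delta=\min(\varepsilon/16,1/100)$. The string $x$ is regular, and $m\le n^c$. The letter $Q$ denotes a factor $m^{O(1)}$ with an absolute exponent, which may change from line to line. We choose $c=c(\varepsilon)\le\delta/8$ so small that each of the finitely many such factors is at most $n^{\delta/4}$. Since $m\ge2$, decreasing $c$ also makes $n$ as large as we need. Other implied constants depend only on $\varepsilon$. We set
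\[
R=\lfloor n^{\delta}\rfloor,\qquad L=\lfloor n^{1-2\delta}\rfloor,\qquad \rho=\frac{2m}{n},\qquad z_b=\frac{(n/2)^{m-b}}{(m-b)!}\quad(0\le b\le m),
\]
so that $z_{b+1}\le\rho z_b$.

We will split $Y$ into a head, $R$ blocks of length $L$, and a tail. A \emph{switch} will be an element $\gamma\in G$ by which the matrix of a block can be multiplied without changing its distribution much. For each $j$ we construct switches that change the weight by a prescribed multiple of roughly $z_j$.

\subsection{One Bracket for Each Scale}

For each $j\in[2,m]$ we choose a bracket $\Lambda_j$ of degree $j$ and a head length $n_j$. Let $c_0,\dots,c_p$ be the cuts of Definition~\ref{def:regular}, and let $r$ be the length of the first run of $x$.

\paragraph{Case $j\ge c_1$} Let $c_i$ be the last cut that is at most $j$. Take brackets that isolate the first $i$ intervals, and combine them in order along a balanced binary tree. As $[E_{a,b},E_{b,b'}]=E_{a,b'}$, the result evaluates to $\pm E_{0,c_i}$. Then take brackets with $X_{x_{c_i+1}},\dots,X_{x_j}$ in turn. By \eqref{eq:extend} we obtain a bracket $\Lambda_j$ with
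\[
\Lambda_j(N)=\pm E_{0,j}.
\]
Each of the three stages adds at most $\ell$ to the depth. We put $n_j=0$.

\paragraph{Case $j<c_1$} Here $j<\ell$, and we use Theorem~\ref{thm:DT}. If $j\le r$, we choose $\Lambda_j$ with a nonzero coefficient at $x(r+1-j,r+1]$, a string whose first and last letters differ.

If $j>r$, we choose $\Lambda_j$ with a nonzero coefficient at $x(0,j]$ or at $x(1,j+1]$. To see that this is possible, note that $x(0,j]$ is not constant. So both choices fail only if $j$ is even and both strings are palindromes. Then $x(0,j+1]$ has period two and $x_{j/2}=x_{j/2+1}$, which would make it constant.

In both subcases we put $n_j=\lfloor n/(2^{j+3}m)\rfloor$, so that $n_j\ge n^{1-\delta}$.

\smallskip
For a given $j$, let $n_j'=n-n_j-RL$ be the length of the tail, and define
\[
\alpha_a=\frac{(n_j/2)^a}{a!},\qquad \beta_b=\frac{(n_j'/2)^{m-b}}{(m-b)!},\qquad \lambda_a=\Lambda_j(N)_{a,a+j},\qquad
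Z_j=\Bigl|\sum_{a=0}^{m-j}\lambda_a\alpha_a\beta_{a+j}\Bigr| ,
\]
with $0^0=1$. Since $m(n_j+RL)\le n/2$, we have $z_b/2\le\beta_b\le z_b$.

\begin{lemma}\label{lem:scales}
We have $Z_m=1$. For every $j\in[2,m]$,
\[
z_j/Q\le Z_j\le Qz_j\qquad\text{and}\qquad\sum_a|\lambda_a|\alpha_a\beta_{a+j}\le2Z_j .
\]
\end{lemma}
\begin{IEEEproof}
If $j\ge c_1$, then only $a=0$ contributes and $Z_j=\beta_j$. Suppose that $j<c_1$. Put $w_a=\alpha_a\beta_{a+j}$, and let $a_0$ be the least index with $\lambda_{a_0}\ne0$. The ratio
\[
\frac{w_{a+1}}{w_a}=\frac{n_j(m-a-j)}{(a+1)\,n_j'}
\]
is always at most $2^{-j-2}$. As $|\lambda_a|\le2^{j-1}$, the terms with $a>a_0$ have total absolute value at most $w_{a_0}/4$. This gives the second claim, together with $\frac34w_{a_0}\le Z_j\le2^jz_j$.

For $a<a_0$ we have $a+j\le m/2$, so the ratio is at least $2^{-j-5}/(a+1)$. Hence $w_{a_0}\ge2^{-(j+5)a_0}\beta_j/a_0!$. By the choice of $\Lambda_j$, either $a_0\le1$ and $j\le\ell$, or both $a_0$ and $j$ are at most $\sqrt{\log_2m}$. In each case $w_{a_0}\ge z_j/Q$.
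\end{IEEEproof}

\subsection{Approximating Brackets by Commutators}

We measure matrices in the submultiplicative norm
\[
\|P\|=\max_a\sum_b|P_{a,b}|\,\rho^{\,b-a}.
\]
Thus $\|N_v\|\le\rho$ and $\|M(y)-I\|\le(1+\rho)^{|y|}-1$. We say that $g\in G$ is \emph{$\eta$-close to $P$ at scale $S$} if
\[
\|P\|\le S\le\eta\quad\text{and}\quad\|g-I-P\|\le\eta S .
\]
The group commutator is written $(g,g')=gg'g^{-1}g'^{-1}$.

\begin{lemma}\label{lem:comm}
Let $\eta\le1/10$, and let $g,g'$ be $\eta$-close to $P,P'$ at scales $S,S'$. Then $(g,g')$ is $6\eta$-close to $[P,P']$ at scale $2SS'$. If $\|[P,P']\|\le SS'$, it is also $12\eta$-close to $[P,P']$ at scale $SS'$.
\end{lemma}
\begin{IEEEproof}
Write $g=I+U$ and $g'=I+U'$. Then
\begin{equation}\label{eq:comm}
(g,g')-I=[U,U']\,g^{-1}g'^{-1}.
\end{equation}
We have
\[
\|[U,U']-[P,P']\|\le2\bigl((1+\eta)^2-1\bigr)SS'\le4.2\,\eta SS',\qquad \|[U,U']\|\le2.42\,SS',
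\]
and $\|g^{-1}g'^{-1}-I\|\le(1-1.1\eta)^{-2}-1\le3\eta$. Hence $\|(g,g')-I-[P,P']\|\le12\eta SS'$, which gives both claims.
\end{IEEEproof}

\subsection{Approximate Invariance via Entropy}

Let $\nu_l$ be the distribution of $M(y)$ for a uniform string $y$ of length $l$, and let $g\nu_l$ be its image under left multiplication by $g$. When $l\ge0$ and $l+|g|\ge0$, define
\[
\Delta(g,l)=\|g\nu_l-\nu_{l+|g|}\|_1 .
\]
Directly from the definition,
\begin{equation}\label{eq:Delta}
\Delta(gg',l)\le\Delta(g',l)+\Delta(g,l+|g'|),\qquad \Delta(g^{-1},l)=\Delta(g,l-|g|).
\end{equation}
Moreover $\Delta(g,l)$ is nonincreasing in $l$, because appending a random letter cannot increase an $\ell^1$ distance.

\begin{lemma}\label{lem:entropy}
Let $1\le l<n$, and let $U$ be a uniform string of length $t$. Then
\[
\E\,\Delta(M(U),l)\le\sqrt{2tm^3\ln n/l}.
\]
\end{lemma}
\begin{IEEEproof}
Let $H_l$ be the entropy of $\nu_l$ in nats. A matrix in its support has at most $m^2$ entries above the diagonal, each an integer in $[0,n^m)$. Thus $H_l\le m^3\ln n$.

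If $V$ is an independent uniform string of length $l$, then $H_{l+t}-H_l$ is the mutual information between $U$ and $M(UV)$. Taking $t=1$, the data processing inequality shows that $H_{l+1}-H_l$ is nonincreasing in $l$. As $H_0=0$, it follows that $H_{l+t}-H_l\le tH_l/l$. This mutual information is also the mean relative entropy of $M(U)\nu_l$ with respect to $\nu_{l+t}$. The inequalities of Pinsker and Jensen now give the claim.
\end{IEEEproof}

\subsection{Construction of the Switches}

\begin{theorem}\label{thm:switch}
Let $x$ be regular with $m\le n^c$, let $j\in[2,m]$, and let $1\le T^*\le n^{3/2-6\delta}$. There are an integer $T\in[T^*/4,T^*]$ and an element $\gamma\in G$ such that
\begin{enumerate}
\item $h(\gamma)=0$, and $\gamma-I$ has level at least $j$;
\item $\|\gamma-I-T\Lambda_j(N)\|\le Qn^{-3\delta}T\rho^j$ and $\|\gamma-I\|\le QT\rho^j$;
\item $\|\gamma\nu_L-\nu_L\|_1\le1$.
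\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Write $T^*$ as the product of a number in $[1,n^{1/2-2\delta}]$ and a number in $[1,n^{1-4\delta}]$. Round them down to $t_1$ and $t_2$, and put $T=t_1t_2$. Let $L_0=\lfloor L/2\rfloor$. By Lemma~\ref{lem:entropy}, there is a string $u$ of length $t_2$ such that
\begin{equation}\label{eq:cheap}
\Delta(M(u),L_0)\le Qn^{-\delta}\sqrt{\ln n},\qquad\text{and also}\qquad t_1\Delta(g_v,L_0)\le Qn^{-\delta}\sqrt{\ln n}\quad(v=0,1).
\end{equation}

Since $\Lambda_j\ne0$, it contains an innermost bracket $[X_0,X_1]$ or $[X_1,X_0]$. In one such bracket, replace $X_0$ by $(g_0g_1^{-1})^{t_1}$ and $X_1$ by $M(u)$. Replace every other letter $X_v$ by $g_v$, and every bracket by a group commutator. Let $\gamma$ be the result. It is a commutator, so $h(\gamma)=|\gamma|=0$. By \eqref{eq:comm}, levels add under commutators. This proves the first claim.

For the second claim, put $\eta_0=n^{-3\delta}$. Each $g_v$ is $\eta_0$-close to $N_v$ at scale $\rho$. Expanding the products gives
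\begin{align*}
\|(g_0g_1^{-1})^{t_1}-I-P_1\|&=O\bigl((t_1\rho)^2\bigr), & P_1&=t_1(N_0-N_1),\\
\|M(u)-I-P_2\|&=O\bigl((t_2\rho)^2\bigr), & P_2&=(t_2-h(u))N_0+h(u)N_1 .
\end{align*}
So these two elements are $\eta_0$-close to $P_1$ and $P_2$ at scales $t_1\rho$ and $t_2\rho$. Furthermore $[P_1,P_2]=T[N_0,N_1]$.

If $j<c_1$, the first part of Lemma~\ref{lem:comm} shows that $\gamma$ is $6^\ell\eta_0$-close to $T\Lambda_j(N)$ at scale $2^{j-1}T\rho^j$, which suffices.

Suppose that $j\ge c_1$, and consider one isolated interval $(a,b]$. Let $T'=T$ if the special substitution was made in its bracket, and $T'=1$ otherwise. The same argument shows that the commutator for this interval is $6^\ell\eta_0$-close to $\pm T'E_{a,b}$ at scale $2^{b-a-1}T'\rho^{b-a}$. It is therefore $12^\ell\eta_0$-close to that matrix at scale $T'\rho^{b-a}$, which is exactly its norm. Every later bracket evaluates to a multiple of a matrix unit, whose norm is the product of the two scales. So the second part of Lemma~\ref{lem:comm} applies in each of the at most $2\ell$ remaining layers. Hence $\gamma$ is $12^{3\ell}\eta_0$-close to $T\Lambda_j(N)$ at scale $T\rho^j$. As $12^{3\ell}\le Q$, all these uses of the lemma are valid, and the second claim follows.

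Finally, $\Lambda_j$ has depth at most $3\ell$. So $\gamma$ is a product of at most $4^{3\ell}\le Q$ factors of the form $g_v^{\pm1}$, $(g_0g_1^{-1})^{\pm t_1}$ or $M(u)^{\pm1}$. Split each factor of the second kind into $2t_1$ letters, and apply \eqref{eq:Delta} repeatedly to $\Delta(\gamma,L)$. All lengths that occur are within $Qn^{1-4\delta}$ of $L$, and so they are at least $L_0$. By monotonicity and \eqref{eq:cheap}, we get $\Delta(\gamma,L)\le Qn^{-\delta}\sqrt{\ln n}\le1$.
\end{IEEEproof}

\section{Counting Supersequences of a Given Weight}\label{sec:counting}

We keep the conventions of Section~\ref{sec:switches}. We count by Fourier inversion, and we separate the frequencies at
\[
\theta_0=n^{1/2+7\delta}/\mu .
\]

\subsection{Large Frequencies}

The following lemma controls the head and the tail. It is proved in Appendix~\ref{app:typical}.

\begin{lemma}\label{lem:typical}
Let $Y'$ be a uniform string of length $n'\in[n^{1-\delta},n]$. With probability at least $1-\exp(-n^{1/4})$, every string $w$ of length $a\le m$ satisfies
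\[
\omega_w(Y')=\bigl(1+O(n^{-1/4})\bigr)\frac{(n'/2)^a}{a!}.
\]
\end{lemma}

\begin{theorem}\label{thm:fourier}
Let $x$ be regular with $m\le n^c$. If $\theta_0\le|\theta|\le1/2$ and $f:\Z\to\mathbb{C}$ satisfies $|f|\le1$, then
\[
\bigl|\E\bigl[f(h(Y))\,e(\theta\,\omega_x(Y))\bigr]\bigr|\le\exp(-n^{\delta/2}).
\]
\end{theorem}
\begin{IEEEproof}
By complex conjugation we may assume that $\theta>0$.

\emph{Choice of the switch.} Let $j$ be the least index in $[2,m]$ with $\theta Z_j\le1/2$. It exists because $Z_m=1$. Put $T^*=1/(2\theta Z_j)\ge1$. If $j>2$, then Lemma~\ref{lem:scales} gives $T^*\le Z_{j-1}/Z_j\le Qn$. If $j=2$, then $\mu\le z_0\le n^2z_2$ gives $T^*\le Q/(\theta_0z_2)\le Qn^{3/2-7\delta}$. In both cases Theorem~\ref{thm:switch} applies. It yields $T$ and $\gamma=I+\Gamma$ with
\begin{equation}\label{eq:phase}
\tfrac18\le\theta TZ_j\le\tfrac12 .
\end{equation}

\emph{Extraction of fair bits.} The measure $\tau(g)=\min(\nu_L(g),\nu_L(\gamma g))$ has mass at least $1/2$, by the third claim of Theorem~\ref{thm:switch}. It also satisfies $\frac12(\tau+\gamma\tau)\le\nu_L$. We can therefore sample from $\nu_L$ as follows. With probability equal to the mass of $\tau$, we declare the sample \emph{active}. We then draw $M'$ from the normalization of $\tau$, draw an independent fair bit $\epsilon$, and output $\gamma^\epsilon M'$. Otherwise we set $\epsilon=0$ and draw $M'$ from the normalization of $\nu_L-\frac12(\tau+\gamma\tau)$. In both cases $M'$ is the matrix of a string of length $L$.

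Split $Y$ into a head of length $n_j$, then $R$ blocks of length $L$, then a tail of length $n_j'$. Both $h(Y)$ and $\omega_x(Y)$ are functions of $M(Y)$, so we may generate the matrices of the blocks independently in this way, as $\gamma^{\epsilon_i}M_i$. Let $A$ be row $0$ of the matrix of the head, and let $C$ be column $m$ of the matrix of the tail. By Lemma~\ref{lem:typical} and Hoeffding's inequality, outside an event of probability at most $2\exp(-n^{1/4})+e^{-R/8}$ we have
\begin{equation}\label{eq:AC}
A_a=\bigl(1+O(n^{-1/4})\bigr)\alpha_a,\qquad C_b=\bigl(1+O(n^{-1/4})\bigr)\beta_b
\end{equation}
for all $a$ and $b$, and at least $R/4$ blocks are active. If $n_j=0$, the first relation is trivial.

Condition on such an outcome of everything except the active bits $\epsilon_i$. Since $h(\gamma)=0$, the value $h(Y)$ is now fixed. The weight is a multilinear polynomial in the active bits:
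\[
\omega_x(Y)=A\prod_{i=1}^R\bigl((I+\epsilon_i\Gamma)M_i\bigr)\,C=\sum_SF_S\prod_{i\in S}\epsilon_i .
\]

\emph{Size of the coefficients.} We have $\sum_aA_a\rho^a\le(1+\rho)^{n_j}\le2$, and $C_b\le2z_j\rho^{b-j}$ for $b\ge j$. So every matrix $P$ of level at least $j$ satisfies
\begin{equation}\label{eq:APC}
|APC|\le4z_j\rho^{-j}\|P\| .
\end{equation}
Also $(1+\rho)^{RL}=1+O(mn^{-\delta})$.

The coefficient $F_{\{i\}}$ equals $AM_1\cdots M_{i-1}\Gamma M_i\cdots M_RC$. The matrix between $A$ and $C$ has level at least $j$, and it differs from $T\Lambda_j(N)$ by at most $Qn^{-\delta}T\rho^j$ in norm. By \eqref{eq:AC}, \eqref{eq:APC} and Lemma~\ref{lem:scales},
\[
|F_{\{i\}}|=T\,|A\Lambda_j(N)C|+O(Qn^{-\delta}Tz_j)=\bigl(1+O(n^{-\delta/2})\bigr)TZ_j .
\]
Together with \eqref{eq:phase}, this gives $0.1\le\theta|F_{\{i\}}|\le0.6$. Consequently
\begin{equation}\label{eq:cos}
\bigl|\E\,e(\theta F_{\{i\}}\epsilon_i)\bigr|=|\cos(\pi\theta F_{\{i\}})|\le\cos(\pi/10).
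\end{equation}

For any nonempty $S$, \eqref{eq:APC} gives $|F_S|\le8z_j\rho^{-j}\|\Gamma\|^{|S|}$. Here $\theta z_j\rho^{-j}\|\Gamma\|\le Q$ by \eqref{eq:phase} and Lemma~\ref{lem:scales}, and $\|\Gamma\|\le QT\rho^2\le Qn^{-1/2}$. Therefore
\begin{equation}\label{eq:nonlinear}
2\pi\theta\sum_{|S|\ge2}|F_S|\le Q\sum_{s\ge2}R^s\,(Qn^{-1/2})^{s-1}\le1 .
\end{equation}
In addition, $F_S=0$ when $|S|>m$, because $\Gamma$ is strictly upper triangular.

\emph{Averaging over the bits.} Let $F^{\ge2}$ be the sum of the terms with $|S|\ge2$, and let $J=\lfloor R/(8m)\rfloor$. Replace $e(\theta F^{\ge2})$ by the first $J$ terms of the exponential series. By \eqref{eq:nonlinear}, the error is at most $1/J!$, and the coefficients of the resulting polynomial have total absolute value at most $3$. Each of its monomials involves at most $Jm\le R/8$ of the bits. At least $R/8$ active bits then occur only in the linear factor $\prod_ie(\theta F_{\{i\}}\epsilon_i)$. By independence and \eqref{eq:cos}, the conditional expectation of $e(\theta\omega_x(Y))$ has absolute value at most
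\[
3\cos(\pi/10)^{R/8}+1/J! .
\]
Since $J\ge n^{3\delta/4}/20$, this bound and the probability of the excluded event add up to at most $\exp(-n^{\delta/2})$.
\end{IEEEproof}

\subsection{The Local Limit Theorem}

At small frequencies the weight can be replaced by its linear part, as in \cite{JS}. Put $\xi_i=2Y_i-1$ and
\[
\bar f=\frac{2h(x)-m}{n},\qquad \sigma_*^2=\sigma^2-n\mu^2\bar f^{\,2}.
\]
The next lemma is proved in Appendix~\ref{app:linear}.

\begin{lemma}\label{lem:linear}
We can write $\omega_x(Y)=\mu\,(1+\sum_if_i\xi_i+\zeta)$, where $|f_i|\le m/n$, the $f_i$ have average $\bar f$, and $\zeta$ is orthogonal to the constants and to every $\xi_i$. Moreover $\|\zeta\|_{L^{1/\delta}}=O(m^2/n)$, and
\[
\frac{\mu}{2m\sqrt n}\le\sigma_*\le\sigma\le\frac{2m\mu}{\sqrt n}.
\]
\end{lemma}

In particular,
\begin{equation}\label{eq:sigmatheta}
n^{6\delta}\le\sigma_*\theta_0\le\sigma\theta_0\le2mn^{7\delta}.
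\end{equation}

\begin{theorem}\label{thm:llt}
For every $\varepsilon>0$ there is $c>0$ with the following property. If $x$ is a regular string of length $m\le n^c$, then for every integer $k$,
\[
B_{n,x}(k)=\frac{2^n}{\sigma}\left(\varphi\Bigl(\frac{k-\mu}{\sigma}\Bigr)+O\bigl(n^{-1/2+\varepsilon}\bigr)\right).
\]
The implied constant depends only on $\varepsilon$.
\end{theorem}
\begin{IEEEproof}
By Fourier inversion,
\[
2^{-n}B_{n,x}(k)=\int_{-1/2}^{1/2}\E\,e\bigl(\theta(\omega_x(Y)-\mu)\bigr)\,e\bigl(-\theta(k-\mu)\bigr)\,d\theta .
\]
By Theorem~\ref{thm:fourier}, the range $|\theta|\ge\theta_0$ contributes at most $\exp(-n^{\delta/2})$. This is $O(1/(n\sigma))$, since $\sigma\le n^m$ and $m\le n^{\delta/8}$.

For $|\theta|\le\theta_0$ we have $|\theta\mu f_i|\le mn^{-1/2+7\delta}$. Lemma~\ref{lem:linear} gives
\[
\E\,e\bigl(\theta(\omega_x(Y)-\mu)\bigr)=\prod_{i=1}^n\cos(2\pi\theta\mu f_i)+O(\theta_0\mu m^2/n)
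=\exp(-2\pi^2\sigma^2\theta^2)+O\bigl(m^2n^{-1/2+7\delta}\bigr).
\]
The second step uses $\ln\cos t=-t^2/2+O(t^4)$ and $\sigma^2=\mu^2(\sum_if_i^2+\E\zeta^2)$. After integration, \eqref{eq:sigmatheta} bounds the error by $O(m^3n^{-1/2+14\delta}/\sigma)$. It also allows us to extend the Gaussian integral to the whole line at a cost of $O(1/(n\sigma))$. That integral equals $\sigma^{-1}\varphi((k-\mu)/\sigma)$.
\end{IEEEproof}

\begin{corollary}\label{cor:mod}
Under the assumptions of Theorem~\ref{thm:llt}, for every positive integer $q\le\sigma n^{-\varepsilon}$ and every $k$,
\[
\Pr[\omega_x(Y)\equiv k \bmod q]=\frac1q\Bigl(1+O\bigl(\exp(-n^{c})\bigr)\Bigr).
\]
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:sigmatheta} we have $1/q\ge\theta_0$, so Theorem~\ref{thm:fourier} applies to every nontrivial character of $\Z/q\Z$. The relative error is at most $q\exp(-n^{\delta/2})$, and $q\le n^m$.
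\end{IEEEproof}

\subsection{Weights within Hamming Clusters}

The switches preserve the Hamming weight, which is why Theorem~\ref{thm:fourier} allows the factor $f(h(Y))$. We can therefore also count cluster by cluster. The remaining computation is in Appendix~\ref{app:cluster}.

\begin{theorem}\label{thm:cluster}
Under the assumptions of Theorem~\ref{thm:llt}, let $0\le w\le n$ and put
\[
\mu_w=\mu\Bigl(1+\frac{(2h(x)-m)(2w-n)}{n}\Bigr).
\]
Then, uniformly in $w$ and $k$,
\[
B_{n,x}(w,k)=\frac{2^{n+1}}{\sigma_*\sqrt n}\left(\varphi\Bigl(\frac{2w-n}{\sqrt n}\Bigr)\,\varphi\Bigl(\frac{k-\mu_w}{\sigma_*}\Bigr)+O\bigl(n^{-1/2+\varepsilon}\bigr)\right).
\]
\end{theorem}

\begin{remark}[Exceptional strings]\label{rem:exceptions}
Formula \eqref{eq:main} cannot hold for every $x$, even with an error $o(1)$ for fixed $m$ and $n\to\infty$. A constant string has at most $n+1$ different weights, whereas $\sigma$ has order $n^{m-1/2}$. So the formula fails for it when $m\ge2$.

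The formula also implies that the probability of an odd weight tends to $1/2$. If $x$ is alternating, then $N_v^2=0$, and so $g_v^2\equiv I\pmod2$. Thus the parity of $\omega_x(Y)$ is unchanged when we cancel pairs of equal adjacent letters in $Y$. What remains is an alternating string. Its length $l$, with a sign given by its first letter, is the position of a simple random walk after $n$ steps. Its weight is $\binom{s}{m}$, where $s=\lfloor(l+m)/2\rfloor$ if it starts with $x_1$ and $s=\lfloor(l+m-1)/2\rfloor$ otherwise. As $n\to\infty$, the number $s$ becomes equidistributed modulo every power of two. By Lucas' theorem, the probability of an odd weight tends to $2^{-b}$, where $b$ is the number of ones in the binary expansion of $m$. Hence the formula fails whenever $m$ is not a power of two.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

For almost every received string of length at most $n^c$, the central part of the weight histogram is Gaussian at the resolution of single integers. To first order, it depends on $x$ only through its length and the variance $\sigma^2$. The constant and alternating strings, on which the entropy questions of \cite{source} are centred, are unrepresentative in this respect.

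Our argument does not reach a constant deletion probability, and its exponent is far below the exponent $2/5$ up to which \cite{JS} proves normality for typical strings. It would be interesting to know whether the local theorem holds throughout that range. Two further problems are to characterize exactly the long strings that satisfy \eqref{eq:main}, and to estimate $B_{n,x}(k)$ for long strings when $k$ is far from the mean.

\appendices

\section{Proof of Lemma \ref{lem:typical}}\label{app:typical}
\begin{IEEEproof}
Extend $Y'$ to an infinite uniform sequence, and put $b=\lceil n^{2/3}\rceil$. By Hoeffding's inequality and a union bound, the following holds except with probability $O(n)\exp(-\Omega(n^{1/3}))\le\exp(-n^{1/4})$: for both letters and all $k\le n$, the $k$-th occurrence of the letter is at a position within $b$ of $2k$.

The case $a=0$ is trivial, so let $a\ge1$. Encode an embedding of $w$ by $(k_1,\dots,k_a)$, where the $i$-th letter of $w$ is sent to the $k_i$-th occurrence of that letter. Every sequence with
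\[
k_1\ge1,\qquad k_{i+1}-k_i>b,\qquad k_a\le(n'-b)/2
\]
encodes an embedding in $Y'$. Conversely, every embedding in $Y'$ satisfies
\[
k_1\ge1,\qquad k_{i+1}-k_i>-b,\qquad k_a\le(n'+b)/2 .
\]
Shifting $k_i$ by $\mp(i-1)b$ turns the solutions of each system into strictly increasing sequences. So each system has $\binom{n'/2+O(mb)}{a}$ solutions. This equals $(1+O(m^2b/n'))(n'/2)^a/a!$, and $m^2b/n'\le n^{-1/4}$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:linear}}\label{app:linear}
\begin{IEEEproof}
Put $\chi_j=2x_j-1$, and let $\pi$ be a uniformly random mask. Then
\[
\frac{\omega_x(Y)}{\mu}=\E_\pi\prod_{j=1}^m(1+\chi_j\xi_{\pi_j})=\sum_{S\subseteq\{1,\dots,n\}}f_S\prod_{i\in S}\xi_i ,
\]
where $f_\emptyset=1$ and $|f_S|\le\Pr[S\subseteq\pi]\le(m/n)^{|S|}$. The linear coefficients are $f_i=\sum_j\chi_j\Pr[\pi_j=i]$, and they add up to $2h(x)-m$.

Let $\zeta$ be the sum of the terms with $|S|\ge2$. For $p\ge2$, the hypercontractive inequality \cite[Ch.~9]{OD} gives
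\[
\|\zeta\|_{L^p}^2\le\sum_{|S|\ge2}(p-1)^{|S|}f_S^2\le\sum_{s\ge2}\frac{((p-1)m^2/n)^s}{s!}.
\]
For $p=1/\delta$ this is $O(m^4/n^2)$. By orthogonality,
\[
\sigma^2=\mu^2\Bigl(\sum_if_i^2+\E\zeta^2\Bigr),\qquad \sigma_*^2=\mu^2\Bigl(\sum_i(f_i-\bar f)^2+\E\zeta^2\Bigr).
\]
The upper bound on $\sigma$ follows.

Given $i\in\pi$, the probability that $\pi_1\ne i$ is at most $(i-1)m/n$. So for $i\le n/(2m^2)$,
\[
\chi_1f_i\ge\frac mn\Bigl(1-\frac{2(i-1)m}{n}\Bigr)\ge\frac{m-1}{n}.
\]
As $x$ is not constant, $|\bar f|\le(m-2)/n$. Thus $|f_i-\bar f|\ge1/n$ for at least $n/(4m^2)$ values of $i$, which gives the lower bound on $\sigma_*$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:cluster}}\label{app:cluster}
\begin{IEEEproof}
Put
\[
\Phi(\theta)=\E\bigl[\one\{h(Y)=w\}\,e\bigl(\theta(\omega_x(Y)-\mu_w)\bigr)\bigr],
\]
so that $2^{-n}B_{n,x}(w,k)=\int_{-1/2}^{1/2}\Phi(\theta)\,e(-\theta(k-\mu_w))\,d\theta$. By Theorem~\ref{thm:fourier}, the range $|\theta|\ge\theta_0$ contributes $O(1/(n\sigma_*))$.

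Let $|\theta|\le\theta_0$ and $f_i'=f_i-\bar f$. When $h(Y)=w$, we have $\omega_x(Y)-\mu_w=\mu(\sum_if_i'\xi_i+\zeta)$. Since $\Pr[h(Y)=w]\le n^{-1/2}$, H\"older's inequality and Lemma~\ref{lem:linear} give
\[
\E\bigl[\one\{h(Y)=w\}\,|\zeta|\bigr]=O(m^2n^{-3/2+\delta}).
\]
We drop $\zeta$ and write the indicator as an integral, obtaining
\[
\Phi(\theta)=\int_{-1/2}^{1/2}e\bigl(-\psi(w-n/2)\bigr)\prod_{i=1}^n\cos\bigl(\pi\psi+2\pi\theta\mu f_i'\bigr)\,d\psi+O(m^2n^{-1+8\delta}).
\]

Put $\psi_0=n^{-1/2+8\delta}$, so that $|2\theta\mu f_i'|\le\psi_0/2$. For $\psi_0\le|\psi|\le1/2$, the product has absolute value $\exp(-\Omega(n^{16\delta}))$. For $|\psi|\le\psi_0$, we use $\sum_if_i'=0$ and the formula for $\sigma_*^2$ in Appendix~\ref{app:linear}. The product then equals
\[
\exp\bigl(-\pi^2n\psi^2/2-2\pi^2\sigma_*^2\theta^2\bigr)\bigl(1+O(n^{-1+32\delta})\bigr).
\]
Integrating over $\psi$ gives
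\[
\Phi(\theta)=\frac2{\sqrt n}\,\varphi\Bigl(\frac{2w-n}{\sqrt n}\Bigr)\exp(-2\pi^2\sigma_*^2\theta^2)+O(m^2n^{-1+8\delta}).
\]
We now integrate over $|\theta|\le\theta_0$ as in the proof of Theorem~\ref{thm:llt}. By \eqref{eq:sigmatheta}, the total error is $O(m^3n^{-1+15\delta}/\sigma_*)=O(n^{-1+\varepsilon}/\sigma_*)$, as required.
\end{IEEEproof}

\end{document}
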